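# A Theory of When the Inductive Bias of Kernel Regression Is Independent of the Training Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel regression on $n$ samples has a budget of at most $n$ units of learnability, which it divides among its eigenmodes. We ask when a fresh training set leads to the same division, and we answer for every kernel, input distribution and ridge parameter. Resampling moves a vanishing fraction of the budget if and only if the mean effects of single inputs satisfy a Lindeberg-type condition. Interactions among samples therefore cannot, on their own, keep the division random. In particular, for every invariant kernel on a homogeneous domain, only a fraction $O(\log\log n/\log n)$ of the budget moves, whatever the spectrum and dimension. These results hold where the Gaussian theory of kernel regression fails. We exhibit a radial basis function kernel with unequal length scales that learns the rows of a polar code: its division is reproducible, but both its mean and its fluctuations differ from the Gaussian prediction.

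## 1. Introduction

Kernel regression is both a standard learning algorithm and a description of infinitely wide neural networks. Simon, Dickens & DeWeese (2021) describe its inductive bias through the *learnability* of each kernel eigenfunction, which is the overlap of that function with the prediction obtained by training on it. They prove a conservation law: without a ridge, the learnabilities sum to the number of training points, whichever points were drawn.

The law fixes the total but says nothing about the shares. To regard the shares as a property of the kernel, one needs them to survive resampling. Simon et al. assume this in their Appendix E.3.2, support it with experiments, and build their approximate theory on it.

There are three difficulties in settling the matter. (a) The usual route to concentration is to show that kernel features behave like Gaussian vectors, which for many kernels is false. (b) Bounded differences control any one weighted sum of learnabilities, but not the individual terms. The terms could be almost independent coin flips. (c) Samples interact: two points together can teach a mode that neither teaches alone.

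### 1.1. Summary of Paper

We introduce two numbers in $[0,1]$. The *fluctuation* $\mathcal F$ is the fraction of the budget that moves when the training set is redrawn. The *influence* $\mathcal J$ measures how much planting one input changes the mean learnabilities. Our main result (Theorem 3.3) is that $\mathcal F\to0$ if and only if $\mathcal J\to0$, with bounds free of every other parameter of the problem. Its source is a geometric constraint on pairs of samples (Lemma 3.2), a second-order companion to the conservation law.

We then show that symmetry always makes the fluctuation small (Theorem 3.4). This covers all three synthetic domains of Simon et al., with any invariant kernel and no relation imposed between dimension and sample size.

Two case studies delimit these results. In the first, the fluctuation of a translation-invariant kernel is at least of order $n^{-0.416}$, although the Gaussian theory predicts at most $n^{-1/2}$. In the second, all eigenfunctions are bounded by $\sqrt2$ and a fifth of the budget moves.

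### 1.2. Related Work

The approximation $\mathcal L(\phi_j)\approx\lambda_j/(\lambda_j+\kappa)$, with one constant $\kappa$ for all modes, appears in Sollich (1999), Bordelon et al. (2020), Jacot et al. (2020) and Simon et al. (2021). Cheng & Montanari (2024), Misiakiewicz & Saeed (2024) and Cheng (2026) prove nonasymptotic versions under hypotheses on the spectrum and on the concentration of the features. Where they apply, these theorems identify the limit and give polynomial rates. Our criterion needs no such hypotheses and detects concentration even when the limit is a different one. We know of no earlier criterion of this kind.

Small influences imply small variance for functions of moderately biased bits (Kahn et al., 1988; Talagrand, 1994; Benjamini et al., 1999). Kudekar et al. (2017) combined this principle with symmetry and a sum rule to analyze erasure codes. On a homogeneous domain of $M\ge 2n$ points, the same approach bounds $\mathcal F$ by order $\log(M/n)/\log M$. That bound does not vanish when $M\ge n^{1+c}$, and it gives nothing on a continuous domain.

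In this sparse regime the principle itself is false, because small sets of points can matter when single points do not (Friedgut, 1999, with an appendix by Bourgain; Keevash et al., 2024). Nourdin et al. (2019) recover it for Poisson functionals whose second differences have one sign, which ours do not. Our contribution is to show that the geometry of kernel regression removes the obstruction.

The proof borrows several ideas. Lemma 3.2 was suggested by lower bounds for linear two-query locally decodable codes (Dvir & Shpilka, 2007). It uses ball growing (Awerbuch, 1985) and random landmarks (Thorup & Zwick, 2005). Bounding a variance through the entropy of martingale increments follows Falik & Samorodnitsky (2007), although we need a different entropy.

## 2. Theoretical Setup

### 2.1. Setting and Review of Learnability

Let $(\mathcal X,\mu)$ be a probability space and $K(x,y)=\sum_j\lambda_j\phi_j(x)\phi_j(y)$ a kernel with $K(x,x)<\infty$. The $\phi_j$ are finitely or countably many real orthonormal functions, and $\lambda_j>0$. A training set $D$ is a finite multiset with design matrix $\Phi=(\phi_j(x))_{j,\,x\in D}$. Regression with ridge $\delta\ge0$ maps target coefficients to predicted coefficients through the learning transfer matrix

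$$T^{(D)}=\Lambda\Phi(\Phi^T\Lambda\Phi+\delta I)^{+}\Phi^T,$$

where $\Lambda=\mathrm{diag}(\lambda_j)$ and $+$ denotes the pseudoinverse. The $D$-learnability of $\phi_j$ is $T^{(D)}_{jj}$.

We partition the eigenfunctions into *blocks*, indexed by $i$, each contained in one eigenspace. Blocks may be single eigenfunctions. We write $\mathcal L_i^D$ for the sum of $T^{(D)}_{jj}$ over block $i$.

Unless stated otherwise, $D$ consists of a $\mathrm{Poisson}(n)$ number of independent draws from $\mu$, and $\mathcal L_i=\mathbb E\mathcal L_i^D$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between lines.

### 2.2. Fluctuation and Influence

With $D'$ an independent copy of $D$, the fluctuation is

$$\mathcal F=\frac1{2n}\,\mathbb E\sum_i\big|\mathcal L_i^D-\mathcal L_i^{D'}\big|. \tag{1}$$

Since $n\mathcal F\le\mathbb E\sum_i|\mathcal L_i^D-\mathcal L_i|\le2n\mathcal F$, small fluctuation means that one training set reveals the whole vector of mean learnabilities, up to a small fraction of the budget.

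Let $m_i(x)=\mathbb E\mathcal L_i^{D+x}-\mathcal L_i$ be the mean gain of block $i$ from planting the input $x$. With the convention $0/0=0$, the influence is

$$\mathcal J=\mathbb E_{x\sim\mu}\sum_i\frac{m_i(x)^2}{\mathcal L_i+m_i(x)}. \tag{2}$$

It is built from mean learnabilities alone. By Lemma 3.1 below, $\sum_i m_i(x)\le1$. Hence $\mathcal J\to0$ exactly when

$$\mathbb E_{x\sim\mu}\sum_i m_i(x)\,\mathbf 1\{m_i(x)>\beta\mathcal L_i\}\to0\quad\text{for every }\beta>0. \tag{3}$$

In words, a typical input spends almost none of its unit on blocks for which it alone supplies an appreciable share.

## 3. Exact Theoretical Results

All proofs for this section are in Appendix B. We start with the incremental form of the monotonicity and conservation results of Simon et al.

**Lemma 3.1** (One more sample). *For all $D$ and $x$, the gains $\mathcal L_i^{D+x}-\mathcal L_i^D$ are nonnegative and sum to at most one.*

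It follows that $\mathcal F,\mathcal J\le1$. It also follows that using exactly $n$ samples changes $\mathcal F$ by at most $n^{-1/2}$, since the two training sets can be coupled to differ in at most $\sqrt n$ points on average.

Two samples bring at most two units, but Lemma 3.1 allows every pair to send its units to different blocks. The next lemma restricts this freedom.

**Lemma 3.2** (Two more samples). *Fix $D$, $n>0$ and $\ell\ge2$. There are nonnegative functions $c_i$, nonnegative numbers $b_i$ and a set $\mathcal E\subseteq\mathcal X^2$, all depending measurably on $D$, such that*

$$\mathcal L_i^{D+x+y}-\mathcal L_i^D\le c_i(x)+c_i(y)+b_i\quad\text{for all } i\text{ and all }(x,y)\notin\mathcal E,$$

$$\sup_x\sum_ic_i(x)\le C\ell^3,\qquad\sum_ib_i\le C\ell^2e^{-\ell}n,\qquad\mu^{\otimes2}(\mathcal E)\le e^{-\ell}/n.$$

Each input thus carries a short weighted list of blocks. Apart from a common list that is small compared with the budget, a pair can teach only what is on the list of one of its members. This leads to our main result.

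**Theorem 3.3** (Reproducibility of learnability). *For every kernel, input distribution, partition into blocks, ridge $\delta\ge0$ and $n>0$:*

*(a) $\mathcal F\ge(\mathcal J/29)^4$.*

*(b) If $\mathcal J\le e^{-\ell}$ with $\ell\ge2$, then $\mathcal F\le C(\log\ell)/\ell$.*

*Along any sequence of regression problems, $\mathcal F\to0$ if and only if (3) holds.*

Condition (3) has the form of the classical criterion for a sum of small, independent, nonnegative terms to concentrate around its mean (Gnedenko & Kolmogorov, 1954). Learnability is far from such a sum, yet it obeys the same criterion.

This is special to regression. On the cyclic group of order $n^2$, award one unit to each $h\in\{1,\dots,n\}$ that is the difference of two sample points. This rule is monotone and translation invariant, pays $O(1)$ per sample on average, and has influence $O(1/n)$. Each unit is nevertheless awarded with probability near $1-1/e$, so the fluctuation stays bounded away from zero. For kernels, symmetry alone excludes such behavior.

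**Theorem 3.4** (Symmetry forces reproducibility). *Let a group act on $\mathcal X$ with $r$ measurable orbits, preserving $\mu$ and each block kernel $K_i(x,y)=\sum_{j\in i}\lambda_j\phi_j(x)\phi_j(y)$. For all $\delta\ge0$ and $n\ge55r$,*

$$\mathcal F\le C\,\frac{\log\log(n/r)}{\log(n/r)}. \tag{4}$$

*The same bound holds for exactly $n$ independent samples. It also holds in the model of Simon et al., where $\mathcal X$ is finite, $\mu$ is uniform, $K$ is positive definite and $D$ is a uniform $n$-subset.*

One may take $r=1$ for translation-invariant kernels on the hypercube (one block per parity function) and on tori (one block per sine–cosine pair). The same holds for rotation-invariant kernels on spheres (one block per degree). On the $d$-cube with any exchangeable input law and a permutation-invariant kernel, the full eigenspaces give $r\le d+1$.

Both upper bounds come from the following steps.

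1. We slice each learnability into the indicators $\mathbf 1\{\mathcal L_i^D>\tau\}$, whose variances integrate to $n\mathcal F$.
2. We reveal the training set gradually and track the conditional influence of each input.
3. Lemma 3.2 shows that a new point rarely lifts another's influence far above the larger of their two influences.
4. An entropy calculation then shows that influences which start small mostly stay small until nearly all the data are revealed. By Lemma 3.1, little variance is left after that.

## 4. Case Studies

Proofs for this section are in Appendix C.

### 4.1. A Kernel That Learns a Polar Code

On the uniform hypercube $\{\pm1\}^d$, with $M=2^d$ and $0<\gamma<1$, consider

$$K(x,y)=\prod_{k=1}^d\big(1+\gamma^{2^{k-1}}x_ky_k\big). \tag{5}$$

Up to a constant factor, this is a radial basis function kernel with a different length scale in each coordinate.

**Proposition 4.1.** *Take singleton blocks, $\delta=0$ and $n=M\log2$, so that each input is observed with probability $1/2$. For all sufficiently small $\gamma$, depending on $d$,*

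$$\mathcal F\ge0.3\,n^{-\log_2(4/3)}.$$

*As $\gamma\to0$, the lower half of the spectrum receives mean total learnability $M/8$.*

With $M/2$ distinct points, the formula $\lambda_j/(\lambda_j+\kappa)$ gives the lower half nothing in this limit. It actually receives a quarter of the budget.

The predicted fluctuations are also too small. Theorem 4.1 of Simon et al. gives mode $j$ the standard deviation $\mathcal L_j(1-\mathcal L_j)/(n-\sum_k\mathcal L_k^2)^{1/2}$. This would imply $\mathcal F\le n^{-1/2}$, whereas $\log_2(4/3)\approx0.415$.

In the limit, the probabilities of learning the modes are the capacities of Arıkan's (2009) polarized erasure channels. Polarization of the ordering by degree was proved over $\mathbb F_2$ by Abbe & Ye (2020). Over the reals, the same limit in Theorem 3.4 shows that *every* ordering of the parity functions polarizes at *every* sampling density. That is, a basis chosen greedily on $n$ random points is deterministic up to $o(n)$ elements.

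### 4.2. Bounded Eigenfunctions Do Not Suffice

One might expect single inputs to be influential only when eigenfunctions are localized. This is not so.

**Proposition 4.2.** *For arbitrarily large $n$, there is a ridgeless problem on a finite uniform domain, with distinct eigenvalues and $\sup_{j,x}|\phi_j(x)|\le\sqrt2$, for which $\mathcal F\ge1/5$.*

## 5. Conclusions

The division of a kernel's budget survives resampling exactly when single inputs have negligible influence on its mean. Symmetry guarantees this, and bounded eigenfunctions do not. The result also separates two steps in the derivation of Simon et al. Concentration, in the aggregate sense of (1), holds for every invariant kernel on a homogeneous domain. The description of all modes by a single constant can fail on the same domains.

Two questions remain. The worst-case fluctuation on homogeneous domains lies between orders $n^{-0.416}$ and $\log\log n/\log n$, and we do not know whether it decays as a power. Our results also concern only the diagonal of the transfer matrix. Test error involves the off-diagonal entries, and we make no claim about its concentration.

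## References

Abbe, E. and Ye, M. Reed–Muller codes polarize. *IEEE Trans. Inf. Theory*, 2020.

Anstee, R., Rónyai, L., and Sali, A. Shattering news. *Graphs Combin.*, 2002.

Arıkan, E. Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels. *IEEE Trans. Inf. Theory*, 2009.

Awerbuch, B. Complexity of network synchronization. *J. ACM*, 1985.

Benjamini, I., Kalai, G., and Schramm, O. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.

Bordelon, B., Canatar, A., and Pehlevan, C. Spectrum dependent learning curves in kernel regression and wide neural networks. *ICML*, 2020.

Cheng, C. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

Cheng, C. and Montanari, A. Dimension free ridge regression. *Ann. Statist.*, 2024.

Dvir, Z. and Shpilka, A. Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits. *SIAM J. Comput.*, 2007.

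Falik, D. and Samorodnitsky, A. Edge-isoperimetric inequalities and influences. *Combin. Probab. Comput.*, 2007.

Friedgut, E. Sharp thresholds of graph properties, and the $k$-SAT problem. With an appendix by J. Bourgain. *J. Amer. Math. Soc.*, 1999.

Gnedenko, B. and Kolmogorov, A. *Limit Distributions for Sums of Independent Random Variables*. Addison-Wesley, 1954.

Hassani, S. H., Alishahi, K., and Urbanke, R. Finite-length scaling for polar codes. *IEEE Trans. Inf. Theory*, 2014.

Jacot, A., Şimşek, B., Spadaro, F., Hongler, C., and Gabriel, F. Kernel alignment risk estimator: Risk prediction from training data. arXiv:2006.09796, 2020.

Kahn, J., Kalai, G., and Linial, N. The influence of variables on Boolean functions. *FOCS*, 1988.

Keevash, P., Lifshitz, N., Long, E., and Minzer, D. Hypercontractivity for global functions and sharp thresholds. *J. Amer. Math. Soc.*, 2024.

Kudekar, S., Kumar, S., Mondelli, M., Pfister, H., Şaşoğlu, E., and Urbanke, R. Reed–Muller codes achieve capacity on erasure channels. *IEEE Trans. Inf. Theory*, 2017.

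Last, G. and Penrose, M. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 2011.

Misiakiewicz, T. and Saeed, B. A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

Nourdin, I., Peccati, G., and Yang, X. Restricted hypercontractivity on the Poisson space. arXiv:1904.08211, 2019.

Simon, J. B., Dickens, M., and DeWeese, M. R. A theory of the inductive bias and generalization of kernel regression and wide neural networks. arXiv:2110.03922, 2021.

Sollich, P. Learning curves for Gaussian processes. *NeurIPS*, 1999.

Talagrand, M. On Russo's approximate zero-one law. *Ann. Probab.*, 1994.

Thorup, M. and Zwick, U. Approximate distance oracles. *J. ACM*, 2005.

## A. Review of Poisson Calculus

Put $\nu=n\mu$. Let $(D_s)_{0\le s\le1}$ be the growing sample in which points arrive at rate $\nu$, so that $D_1=D$. For a bounded function $F$ of a finite multiset $Y$, define

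$$\nabla_xF(Y)=F(Y+x)-F(Y),\qquad \mathsf P_uF(Y)=\mathbb EF(Y+D_u).$$

For a tuple $S$, let $\nabla_S=\prod_{x\in S}\nabla_x$. These operators commute, and $\mathsf P_u=e^{u\mathsf G}$ for the bounded operator $\mathsf G=\int\nabla_y\,\nu(dy)$.

Let $F_s=\mathsf P_{t-s}F$, with $F$ possibly vector valued. Let $\Psi$ be smooth near a compact convex set containing the range of $F$. The product rule gives

$$\frac d{ds}\mathbb E\Psi(F_s)=\mathbb E\int\big[\Psi(F_s+\nabla_yF_s)-\Psi(F_s)-\Psi'(F_s)\cdot\nabla_yF_s\big]\nu(dy), \tag{6}$$

with everything evaluated at $D_s$.

Let $\sigma_u=\sum_{k\ge0}\frac{u^k}{k!}\nu^{\otimes k}$, a measure on tuples. The Fock space isometry (Last & Penrose, 2011), applied to $F(Y+\cdot)$, states that

$$\mathsf P_u(F^2)=\int(\mathsf P_u\nabla_SF)^2\,\sigma_u(dS). \tag{7}$$

For integrands symmetric in the entries of $S$ and growing at most exponentially in $|S|$, the definition of $\sigma_u$ gives

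$$\frac d{du}\int h\,d\sigma_u=\iint h(S+y)\,\nu(dy)\sigma_u(dS),$$

$$\int\sum_{x\in S}h(S,x)\,\sigma_u(dS)=u\iint h(S+x,x)\,\nu(dx)\sigma_u(dS). \tag{8}$$

Since the law of $D$ is $e^{-n}\sigma_1$, the second identity contains Mecke's formula.

## B. Proofs: Exact Results

### B.1. Proof of Lemma 3.1 (One more sample)

Let $\psi(x)=(\sqrt{\lambda_j}\phi_j(x))_j$ and $\Sigma_D=\sum_{x\in D}\psi(x)\psi(x)^T$. Set $P_D=\Sigma_D(\Sigma_D+\delta)^{-1}$, read as the orthogonal projection onto the range of $\Sigma_D$ when $\delta=0$. Then $P_D=\Lambda^{1/2}\Phi(\Phi^T\Lambda\Phi+\delta I)^+\Phi^T\Lambda^{1/2}$ has the same diagonal as $T^{(D)}$. Thus $\mathcal L_i^D=\operatorname{tr}(E_iP_D)$, where $E_i$ is the coordinate projection of block $i$.

Put $B=(I-P_D)^{1/2}$. For a multiset $Y$, let $\Pi_Y$ project onto the span of $\{B\psi(y):y\in Y\}$. If $\delta=0$, then $P_{D+Y}-P_D=\Pi_Y=B\Pi_YB$. If $\delta>0$, then $\Sigma_D+\delta=\delta B^{-2}$, so

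$$P_{D+Y}-P_D=B\big[I-\delta(\delta+B\Sigma_YB)^{-1}\big]B.$$

In both cases $0\preceq P_{D+Y}-P_D\preceq B\Pi_YB$. Writing $A_i(Y)=\operatorname{tr}(E_iB\Pi_YB)$, we obtain

$$0\le\mathcal L_i^{D+Y}-\mathcal L_i^D\le A_i(Y),\qquad\sum_iA_i(Y)\le|Y|. \tag{9}$$

The lemma is the case $|Y|=1$. Note also that $A_i(Y)$ increases with $Y$. ∎

### B.2. Proof of Lemma 3.2 (Two more samples)

**A triangle inequality.** Define the pseudometric $\rho(x,y)=\|\Pi_x-\Pi_y\|_{\rm op}$. The difference of two distinct rank-one projections is a traceless symmetric operator on a plane, so

$$(\Pi_x-\Pi_y)^2=\rho(x,y)^2\,\Pi_{\{x,y\}}.$$

This also holds if the projections coincide or one of them vanishes. Consequently

$$\rho(x,y)\sqrt{A_i(x,y)}=\|(\Pi_x-\Pi_y)BE_i\|_{\rm HS}, \tag{10}$$

and the left side satisfies the triangle inequality.

**The lists.** Let $v_\pm=e^{\pm\ell}/n$ and $k=\lceil3\ell\rceil$, so that $2^kv_-\ge v_+$. Let $V(x,R)$ be the $\mu$-measure of the closed $\rho$-ball of radius $R$ about $x$, and put $U_x(z)=V(x,\rho(x,z))$. Since $V(x,\cdot)$ is the distribution function of $\rho(x,z)$, we have $\mu\{U_x\le v\}\le v$ for all $v\ge0$. Define

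$$\mathcal E=\{(x,y):U_x(y)<v_-\},\qquad w_x(z)=\frac{\mathbf 1\{U_x(z)\le v_+\}}{\max(U_x(z),v_-)}.$$

Then $\mu^{\otimes2}(\mathcal E)\le v_-$. Since $w_x$ is a nonincreasing function of $U_x$, comparison with a uniform variable gives $\int w_x\,d\mu\le1+2\ell$.

If $v_+\le1$, draw a list $Y$ of $\lceil1/v_+\rceil\le2e^{-\ell}n$ independent points from $\mu$. Let $x^*$ be the point of $Y$ nearest to $x$, taking the first in case of ties. Set

$$c_i(x)=A_i(x)+16k^2\int w_x(z)A_i(x,z)\,\mu(dz)+96(k+1)^2\,\mathbb E_YA_i(x,x^*),$$

$$b_i=96(k+1)^2\,\mathbb E_YA_i(Y).$$

If $v_+>1$, omit the terms involving $Y$. These formulas are measurable in $D$, and (9) gives the stated bounds on their sums.

It remains to show that $A_i(x,y)\le c_i(x)+c_i(y)+b_i$ off $\mathcal E$. Let $R=\rho(x,y)$. If $R=0$, then $A_i(x,y)=A_i(x)$. Otherwise put $V_j=V(x,(2j+1)R)$, so that $V_0\ge v_-$.

**Case 1: $V_k\ge v_+$.** With probability at least $1-1/e>1/2$, the list $Y$ contains a point within $(2k+1)R$ of $x$. On this event

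$$\rho(x,x^*)\le(2k+1)R,\qquad \rho(y,y^*)\le(2k+2)R,\qquad \rho(x^*,y^*)\le(4k+4)R.$$

Applying (10) along the path $x,x^*,y^*,y$ gives

$$A_i(x,y)\le48(k+1)^2\big[A_i(x,x^*)+A_i(Y)+A_i(y,y^*)\big].$$

Taking the expectation over $Y$ proves the claim.

**Case 2: $V_k<v_+$.** Then $V_k<2^kV_0$, so $V_{j+1}\le2V_j$ for some $j<k$. For $z$ within $(2j+1)R$ of $x$, both $\rho(x,z)$ and $\rho(y,z)$ are at most $(2j+2)R\le2kR$. By (10),

$$A_i(x,y)\le8k^2\big[A_i(x,z)+A_i(y,z)\big].$$

The balls defining $U_x(z)$ and $U_y(z)$ lie within $(2j+3)R$ of $x$. Both numbers are therefore at most $V_{j+1}\le\min(2V_j,v_+)$. Since also $v_-\le V_j$, we have $1/V_j\le2\min(w_x(z),w_y(z))$. Averaging the last display over the ball of measure $V_j$ proves the claim. ∎

### B.3. A Variance Inequality

For $\omega=(i,\tau)$ with $\tau\ge0$, define

$$g_\omega(D)=\mathbf 1\{\mathcal L_i^D>\tau\},\qquad\pi_\omega(x)=\mathbb E\nabla_xg_\omega(D).$$

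We write $\int d\omega$ for $\sum_i\int_0^\infty d\tau$. By Lemma 3.1, $\nabla_xg_\omega\in\{0,1\}$ and $\nabla_x\nabla_yg_\omega\in\{0,\pm1\}$. Integrating indicators over $\tau$ gives

$$\int\operatorname{Var}g_\omega\,d\omega=n\mathcal F,\qquad\int_0^\infty\pi_{(i,\tau)}(x)\,d\tau=m_i(x),\qquad\int\pi_\omega(x)\,d\omega\le1. \tag{11}$$

The one-point term of (7) gives

$$\int\pi_\omega^2\,d\nu\le\operatorname{Var}g_\omega\le\tfrac14. \tag{12}$$

**Proposition B.1.** *Let $\mathcal I=\iint\pi_\omega(x)^2\,d\omega\,\mu(dx)$. If $\mathcal I\le e^{-\ell}$ with $\ell\ge2$, then $\mathcal F\le C(\log\ell)/\ell$.*

*Proof.* Put $\epsilon=e^{-\ell}$, $\eta=1/\ell$ and $t=1-\eta$. Fix $\omega$ and suppress it where possible. For $s\in[0,1]$ let $a(S)=\mathsf P_{1-s}\nabla_Sg$. For $s\le t$ put $u=t-s$ and

$$Q(x)=\mathsf P_u\big[(\mathsf P_\eta\nabla_xg)^2\big]=\int a(S+x)^2\sigma_u(dS),$$

$$\Gamma(x,y)=\mathsf P_u\big[(\mathsf P_\eta\nabla_x\nabla_yg)^2\big]=\int a(S+x+y)^2\sigma_u(dS).$$

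The second equality on each line is (7). All these quantities are evaluated at $D_s$.

**Step 1: elementary bounds.** Jensen's inequality gives

$$a(x)^2\le Q(x)\le1,\qquad\mathbb EQ(x)\le\pi(x),\qquad\Gamma(x,y)\le\mathsf P_{1-s}|\nabla_x\nabla_yg|\le1. \tag{13}$$

Apply (7) with parameter $\eta$, keeping only the one-point term for $\nabla_xg$ and only the two-point term for $g$. This yields

$$\eta\,\mathbb E\iint\Gamma\,d\nu\,d\nu\le\int\pi\,d\nu,\qquad\iint\Gamma\,d\nu\,d\nu\le2\ell^2. \tag{14}$$

Next, $\int a(S+x)^2\sigma_{u+\eta}(dS)\le1$ by (7). On $k$-tuples, $\sigma_u\le e^{-k/\ell}\sigma_{u+\eta}$, because $u/(u+\eta)\le1-\eta$. Also $ke^{-k/\ell}\le\ell^2\epsilon$ for $k\ge\ell^2$. Using (8) and splitting at $|S|=\ell^2$, we find

$$u\int\Gamma(x,y)\,\nu(dy)=\int|S|\,a(S+x)^2\sigma_u(dS)\le\ell^2\big(Q(x)+\epsilon\big). \tag{15}$$

**Step 2: strongly interacting pairs carry little weight.** Define

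$$\mathcal B=\big\{(x,y):\Gamma(x,y)>\ell^6(\epsilon+Q(x)+Q(y))\big\},\qquad W_\omega(s)=u\,\mathbb E\iint_{\mathcal B}\Gamma\,d\nu\,d\nu.$$

The set $\mathcal B$ is symmetric. By (15) and (14), for every $x$,

$$u\,\nu\{y:(x,y)\in\mathcal B\}\le\ell^{-4},\qquad\nu^{\otimes2}(\mathcal B)\le2\ell^{-4}/\epsilon. \tag{16}$$

Since $\mathcal B$ is determined by $D_s$, (13) gives

$$W_\omega(s)\le u\,\mathbb E\iint_{\mathcal B}|\nabla_x\nabla_yg_\omega(D)|\,\nu(dx)\nu(dy).$$

Apply Lemma 3.2 to $D=D_1$. Let $\Delta_i=\mathcal L_i^{D+x+y}-\mathcal L_i^D$, and let $\chi(h)=\mathbf 1\{0\le\tau-\mathcal L_i^D<h\}$, whose integral over $\tau$ is $h$. By monotonicity the second difference vanishes unless $\chi(\Delta_i)=1$. Therefore

$$|\nabla_x\nabla_yg_\omega(D)|\le\chi(3c_i(x))+\chi(3c_i(y))+\chi(3b_i)+\mathbf 1_{\mathcal E}(x,y)\,\chi(\Delta_i).$$

Use the first bound in (16) for the first two terms and the second bound for the third. For the last term, drop the restriction to $\mathcal B$. Then integrate over $\omega$, recalling that $\sum_i\Delta_i\le2$:

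$$\int W_\omega(s)\,d\omega\le\mathbb E\Big[\frac6{\ell^4}\int\sum_ic_i\,d\nu+\frac6{\ell^4\epsilon}\sum_ib_i+2n^2\mu^{\otimes2}(\mathcal E)\Big]\le\frac{Cn}\ell. \tag{17}$$

**Step 3: an entropy.** Define

$$Z(S)=1+\epsilon^{-1}\sum_{x\in S}Q(x),\qquad H(s)=\mathbb E\int a(S)^2\log Z(S)\,\sigma_u(dS).$$

At $s=t$ only the empty tuple contributes, so $H(t)=0$. At $s=0$, $Q$ is deterministic. The inequality $\log Z\le Z-1$, together with (8) and (13), then gives

$$H(0)\le\epsilon^{-1}\int Q^2\,d\nu\le\epsilon^{-1}\int\pi^2\,d\nu. \tag{18}$$

The pair $(a(S),Z(S))$ is $\mathsf P_{t-s}$ applied to a fixed bounded function, so (6) applies with $\Psi(a,Z)=a^2\log Z$. The bounds $|a(S)|\le2^{|S|}$ and $1\le Z(S)\le1+|S|/\epsilon$ justify differentiating the series termwise.

Write $a=a(S)$, $b=a(S+y)=\nabla_ya(S)$ and $Z=Z(S)$. Let $Z'$ be $Z(S)$ evaluated at $D_s+y$, and put $v=\log(Z'/Z)$. By (6) and (8),

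$$H'(s)=\mathbb E\iint\Big[2abv-a^2(e^v-1-v)+b^2\log\frac{Z'}{Z(S+y)}\Big]\nu(dy)\,\sigma_u(dS). \tag{19}$$

For empty $S$ we have $Z=Z'=1$, and the bracket equals $-a(y)^2\log(1+Q(y)/\epsilon)$.

For other $S$ we first bound the terms containing $a$. They vanish if $v=0$. Otherwise, maximizing over $a$ gives

$$2abv-a^2(e^v-1-v)\le\frac{b^2v^2}{e^v-1-v}\le b^2\big(2+\max(0,-v)\big).$$

For $v>0$ the last step is $e^v-1-v\ge v^2/2$. For $v<0$ it is equivalent to $(2-v)e^v-2-v\ge0$, which holds because this function is nonincreasing and vanishes at zero. The bracket in (19) is thus at most

$$b^2\Big[2+\log\frac{\max(Z,Z')}{Z(S+y)}\Big].$$

Adding $y$ to the sample replaces $\nabla_xg$ by $\nabla_xg+\nabla_x\nabla_yg$. It therefore replaces $Q(x)$ by at most $2Q(x)+2\Gamma(x,y)$, so

$$\max(Z,Z')\le2Z(S+y)+2\epsilon^{-1}\sum_{x\in S}\Gamma(x,y).$$

Each $\epsilon^{-1}\Gamma(x,y)$ is at most $\ell^6Z(S+y)$ off $\mathcal B$, and at most $e^\ell$ always. Using also $\log(1+|S|)\le\log\ell+\eta|S|$, we bound the bracket by

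$$a(S+y)^2\Big[3+7\log\ell+\eta|S|+\ell\sum_{x\in S}\mathbf 1_{\mathcal B}(x,y)\Big].$$

By (8), (13) and (14), the expected integral of this expression is at most $(4+7\log\ell)\int\pi\,d\nu+\ell W_\omega(s)$.

Now integrate (19) over $s\in[0,t]$ and then over $\omega$. Use (11), (17), (18), the inequality $Q(y)\ge a(y)^2$ and the hypothesis $\mathcal I\le\epsilon$. The result is

$$\int d\omega\int_0^t\mathbb E\int a(y)^2\log\big(1+a(y)^2/\epsilon\big)\,\nu(dy)\,ds\le n(7\log\ell+C). \tag{20}$$

**Step 4: the variance.** Equation (6), with terminal time $1$ and $\Psi(a)=a^2$, gives

$$\operatorname{Var}g=\int_0^1\mathbb E\int a(y)^2\,\nu(dy)\,ds.$$

Here $0\le a(y)\le1$ and $\mathbb Ea(y)=\pi(y)$. For $s>t$ we use $a^2\le a$. For $s\le t$ we use

$$a^2\le\epsilon^{1/4}a+\frac2\ell\,a^2\log(1+a^2/\epsilon),$$

which follows by comparing $a$ with $\epsilon^{1/4}$. By (11) and (20),

$$\mathcal F\le\frac1\ell+e^{-\ell/4}+\frac{14\log\ell+C}\ell.\qquad∎$$

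### B.4. Proof of Theorem 3.3 (Reproducibility of learnability)

**Part (a).** Fix $\beta\in(0,1]$ and put $\theta=\beta/4$. For a given block, write $X=\mathcal L_i^D$ and $\mathcal H=\{x:m_i(x)>\beta\mathcal L_i\}$. Let $N$ count the sample points in $\mathcal H$, and let $k=\nu(\mathcal H)$. Put

$$w_i=\int_{\mathcal H}m_i\,d\nu\ge\beta k\mathcal L_i,\qquad d_i=\mathbb E|X-\mathcal L_i|\le2\mathcal L_i.$$

From (1) and (2), we have $\sum_id_i\le2n\mathcal F$ and $n\mathcal J\le\beta n+\sum_iw_i$.

Mecke's formula gives $w_i=\mathbb E[(X-\mathcal L_i)(N-k)]$. With $Y^\pm=\pm(N-k)-\theta k$, it follows that

$$w_i\le\theta kd_i+\mathbb E\big[(X-\mathcal L_i)_+(Y^+)_+\big]+\mathbb E\big[(\mathcal L_i-X)_+(Y^-)_+\big].$$

The first term is at most $w_i/2$. To the others apply Cauchy–Schwarz, using $(X-\mathcal L_i)_+\le X$, $(\mathcal L_i-X)_+\le\mathcal L_i$ and $y_+^2\le\theta^{-2}e^{\theta y}$:

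$$w_i\le\frac8\beta\sqrt{d_i}\,\Big(\sqrt{\mathbb E[Xe^{\theta Y^+}]}+\sqrt{\mathcal L_i\,\mathbb Ee^{\theta Y^-}}\Big).$$

Since $e^{\pm\theta}-1\le\pm\theta+\theta^2$, we have $e^{\theta Y^\pm}\le\exp\big(\pm\theta N-k(e^{\pm\theta}-1)\big)$. The right side is the likelihood ratio for multiplying the sampling intensity on $\mathcal H$ by $e^{\pm\theta}$. Hence $\mathbb Ee^{\theta Y^-}\le1$. By monotonicity and $e^\theta<2$, the quantity $\mathbb E[Xe^{\theta Y^+}]$ is at most the mean learnability of block $i$ at intensity $2\nu$. These means sum to at most $2n$.

Cauchy–Schwarz over $i$ now gives

$$\sum_iw_i\le\frac8\beta\sqrt{2n\mathcal F}\,\big(\sqrt{2n}+\sqrt n\big)\le\frac{28n\sqrt{\mathcal F}}\beta.$$

So $\mathcal J\le\beta+28\sqrt{\mathcal F}/\beta$. Take $\beta=\mathcal F^{1/4}$, or let $\beta\to0$ if $\mathcal F=0$.

**Part (b).** Let $\beta=e^{-\ell/4}$. We bound $\mathcal I$ in three parts.

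First consider pairs $(i,x)$ with $m_i(x)>\beta^3\mathcal L_i$. For these,

$$\int\pi_{(i,\tau)}(x)^2\,d\tau\le m_i(x)\le2\beta^{-3}\frac{m_i(x)^2}{\mathcal L_i+m_i(x)}.$$

They contribute at most $2\beta^{-3}\mathcal J\le2\beta$.

For the other pairs we may assume $\mathcal L_i>0$, since otherwise $m_i(x)=0$. Put $h_i=\beta^2\mathcal L_i$ and $q_i(\tau)=\mathbb P(\tau-h_i<\mathcal L_i^D\le\tau)$. If adding $x$ crosses the level $\tau$, then either this event occurs or the gain exceeds $h_i$. By Markov's inequality,

$$\pi_{(i,\tau)}(x)\le q_i(\tau)+\beta.$$

Levels with $q_i(\tau)\le\beta$ therefore contribute at most $2\beta$, by (11).

Finally, $\int q_i\,d\tau=h_i$ and $\sum_i\mathcal L_i\le n$, so the remaining levels have total measure at most $\beta n$. By (12) they contribute at most $\beta/4$.

Thus $\mathcal I\le5e^{-\ell/4}$, which is at most $e^{-\ell/8}$ when $\ell\ge16$. Proposition B.1 then applies with parameter $\ell/8$. For $\ell<16$ the claim follows from $\mathcal F\le1$. ∎

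### B.5. Proof of Theorem 3.4 (Symmetry forces reproducibility)

We have $\mathcal L_i^D=\operatorname{tr}\big[K_i(D,D)(K(D,D)+\delta I)^+\big]$, which is invariant under the group. The law of $D$ is also invariant, so $\pi_\omega$ is constant on each orbit $O$. By (12), its value there is at most $1/(2\sqrt{n\mu(O)})$. Hence, by (11),

$$\mathcal I\le\sum_O\frac12\sqrt{\frac{\mu(O)}n}\le\frac12\sqrt{\frac rn}.$$

Proposition B.1 with $\ell=\frac12\log(n/r)\ge2$ proves (4). Passing to exactly $n$ independent samples costs at most $n^{-1/2}$.

Now consider uniform $n$-subsets of $M$ points. Here $\Phi^T\Phi=MI$. As in Equation 28 of Simon et al., a ridge has the effect of adding $\delta/M$ to every eigenvalue and then multiplying each block's learnability by a fixed factor at most one. We may therefore take $\delta=0$, in which case repeated points have no effect.

If $n\le M/2$, take a Poisson sample of mean $-M\log(1-n/M)\in[n,2n]$. It contains each input independently with probability $n/M$. Its support can be coupled to a uniform $n$-subset with at most $\sqrt n$ differences on average. So (4) transfers by Lemma 3.1.

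If $n>M/2$, observe that the ranges of $\Lambda^{1/2}\Phi_D$ and $\Lambda^{-1/2}\Phi_{\mathcal X\setminus D}$ are orthogonal complements. The unnormalized fluctuation $n\mathcal F$ thus equals that of the problem with eigenvalues $1/\lambda_j$ and $n'=M-n<n$ samples. If $n'<55r$, this is at most $55r$. Otherwise it is at most $Cn'\log\log(n'/r)/\log(n'/r)$, which increases with $n'$. Both bounds imply (4). ∎

## C. Proofs: Case Studies

### C.1. The Greedy Limit

On a finite domain with a complete eigenbasis, take $\lambda_j=\gamma^j$ and $\delta=0$, and discard repeated points. Then $T^{(D)}_{jj}=\lambda_j\,\partial_{\lambda_j}\log\det(\Phi^T\Lambda\Phi)$. By Cauchy–Binet, this is the probability that $j$ belongs to a random set $R$ of $|D|$ rows, drawn with weight $\det(\Phi_R)^2\prod_{k\in R}\lambda_k$.

As $\gamma\to0$, this distribution concentrates on the row basis with the least index sum, which is the greedy basis. Thus $T^{(D)}_{jj}\to\xi_j(D)$, the indicator that $\phi_j|_D$ lies outside the span of its predecessors. There are finitely many subsets of the domain, so $n\mathcal F\to\sum_j\operatorname{Var}\xi_j$.

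### C.2. Proof of Proposition 4.1

The eigenfunctions of (5) are $\phi_S(x)=\prod_{k\in S}x_k$, with eigenvalues $\gamma^{j}$ for $j=\sum_{k\in S}2^{k-1}$. Let $D_+,D_-\subseteq\{\pm1\}^{d-1}$ be the sections of $D$ at $x_d=\pm1$. For $S\subseteq\{1,\dots,d-1\}$,

$$\xi_S(D)=\xi_S(D_+\cup D_-),\qquad\xi_{S\cup\{d\}}(D)=\xi_S(D_+\cap D_-). \tag{21}$$

The first identity holds because $\phi_S$ and its predecessors ignore $x_d$. For the second, the predecessors span all functions that ignore $x_d$. Modulo those functions, $x_dh(x_1,\dots,x_{d-1})$ vanishes on $D$ exactly when $h$ vanishes on $D_+\cap D_-$. This recursion is familiar from order shattering (Anstee et al., 2002).

Suppose that inputs are present independently with probability $p$. The union and intersection in (21) are then independent-inclusion sets of densities $2p-p^2$ and $p^2$, which is Arıkan's recursion. So $G_d(p)=\sum_S\operatorname{Var}\xi_S$ satisfies

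$$G_d(p)=G_{d-1}(2p-p^2)+G_{d-1}(p^2),\qquad G_0(p)=p(1-p).$$

We use the simplest of the estimates for this recursion in Hassani et al. (2014):

$$G_0(2p-p^2)+G_0(p^2)=(2-2p+2p^2)\,G_0(p)\ge\tfrac32G_0(p).$$

By induction, $G_d(1/2)\ge(3/2)^d/4$. With $n=2^d\log2$,

$$\lim_{\gamma\to0}\mathcal F\ge\frac{(3/4)^d}{4\log2}>0.3\,n^{-\log_2(4/3)}.$$

The lower half of the spectrum consists of the sets containing $d$. By (21) it receives $|D_+\cap D_-|$ units, whose mean is $M/8$. ∎

### C.3. Proof of Proposition 4.2

Let $m$ be a power of two and $H$ an $m\times m$ Hadamard matrix. On the uniform domain $\{1,\dots,2m\}$, let $\phi_j$ be the $j$th row of

$$\sqrt{\frac{2m}{m+1}}\begin{pmatrix}I&H\\H^T&-I\end{pmatrix}.$$

These functions are orthonormal and bounded by $\sqrt2$. Take $\lambda_j=\gamma^j$ and $n=2m\log(4/3)$, so that each input is present with probability $1/4$.

For $j\le m$, the function $\phi_j$ is the first that does not vanish at input $j$. Hence $p_j=\mathbb E\xi_j\ge1/4$. On the other hand, $\sum_jp_j=m/2$, the mean number of distinct inputs. Therefore

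$$\sum_{j\le m}p_j(1-p_j)\ge\tfrac14\Big(m-\frac m2\Big)=\frac m8.$$

It follows that $\lim_{\gamma\to0}\mathcal F\ge1/(16\log(4/3))>1/5$. ∎
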